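# Do steeper bids make pay-as-bid auction games more efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pay-as-bid auction game of Vanelli, Como and Fagnani, producers bid supply functions with slope at most $K$. For affine demand and asymmetric quadratic costs, the pure equilibrium becomes competitive as $K\to\infty$. We show that, in this setting, the limit rests on weakly dominated offers below marginal cost. Equilibria without such offers exist in mixed strategies and are inefficient uniformly in $K$. For $n$ comparable producers and demand proportional to $n$, we find an explicit critical slope of order $n^2$, which is sharp up to a factor $1\pm\varepsilon$ for large $n$. For $K$ between a constant and this threshold, undominated strategies sustain the pure equilibrium outcome. Its relative welfare loss is of order $K^{-2}$, and thus falls to order $n^{-4}$. Above the threshold, every equilibrium without below-cost offers involves randomization and has relative loss of order exactly $n^{-3}$, however large $K$ is. The linear supply function equilibrium of the uniform-price auction has relative loss of order $n^{-2}$.

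## 1 Introduction

An electricity auction may pay all accepted offers the clearing price, or pay each offer its own price. The second rule, pay-as-bid, is hard to analyze when offers are supply functions, because a producer who knows the clearing price wants to offer its whole output at that price. Vanelli, Como and Fagnani (2025), henceforth VCF, remove this difficulty by bounding the slope of supply functions by a constant $K$. With affine demand and quadratic costs, their game has a unique pure equilibrium outcome, in which every producer bids a ramp of slope $K$. As $K\to\infty$, this outcome becomes competitive and efficient, even with two producers.

This suggests that the slope bound should be as loose as possible. However, a producer is deterred from raising its price by the part of its rivals' ramps that lies above the clearing price. When $K$ is large, almost all of this part is priced below marginal cost. Such offers are weakly dominated, and they are strictly dominated once there is a chance that they will be accepted.

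In this paper, we ask which slope bound is best when producers make no such offers. We call the corresponding equilibria, pure or mixed, *cost-covering*. We keep affine demand and asymmetric quadratic costs throughout. Our first result is that, in any fixed market, cost-covering equilibria stay away from the competitive outcome uniformly in $K$.

Our main result concerns $n$ producers of comparable size facing demand proportional to $n$. We identify a critical slope $K_c$ of order $n^2$. For fixed $\varepsilon>0$ and large $n$, the following hold.

- For $K$ between a constant and $(1-\varepsilon)K_c$, the outcome of VCF is sustained by undominated strategies. It loses a fraction of order $K^{-2}$ of the surplus, and no cost-covering equilibrium has a loss of smaller order.
- For every $K\ge(1+\varepsilon)K_c$, no cost-covering equilibrium is pure, and each loses a fraction of order exactly $n^{-3}$.

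Thus the loss of the best cost-covering equilibrium falls to order $n^{-4}$, jumps by a factor of order $n$ across $K_c$, and stays at that order. The second statement covers all cost-covering equilibria of the infinite-dimensional game, with no assumption of symmetry or on the shape of the bids.

### 1.1 Related literature

The closest work is VCF, which treats pure equilibria without refinement. The incentive that upsets their equilibrium goes back to Edgeworth (1925): if rivals will not sell at a loss, a firm can raise its price and serve the residual demand. Pure price equilibria with convex costs do exist when firms must serve all demand (Dastidar, 1995). They can also be restored by a price grid (Dixon, 1993), or by enough product differentiation relative to the number of firms (Benassy, 1989). Our existence threshold is an analogue of the last result. Allen and Hellwig (1986) and Vives (1986) study the convergence of mixed Bertrand–Edgeworth equilibria in large markets, where each firm names a single price.

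Anderson, Holmberg and Philpott (2013) characterize mixed supply function equilibria of pay-as-bid auctions with uncertain demand. Caragiannis, Jiang and Skoulakis (2025) bound the prices in all mixed equilibria when producers have constant marginal costs and submit one price each. Their lower bound uses the profit that a producer can secure against truthful rivals, and Theorem 1 uses the same classical device. The appendix adapts another standard idea from price competition, that of examining the highest bid in the support. Selecting supply function equilibria through demand uncertainty is due to Klemperer and Meyer (1989).

Swinkels (1999) and Hartline, Shah and vonAllmen (2026) prove asymptotic efficiency of discriminatory auctions with private values. Relative losses of order $n^{-2}$ are familiar under uniform pricing (Rustichini, Satterthwaite and Williams, 1994; Vives, 2011). We know of no earlier result that gives the exact order of the loss for all cost-covering mixed equilibria in supply functions, or that shows a slope bound can improve this order.

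### 1.2 Structure of the paper

Section 2 presents the game and motivates cost-covering equilibria. Section 3 bounds their prices from below. Section 4 analyzes both sides of the critical slope and compares the results with uniform pricing. Section 5 concludes, and the appendix proves one estimate.

## 2 Model and problem formulation

### 2.1 The auction game and its ramp equilibrium

There are $n\ge2$ producers with costs $C_i(q)=c_iq^2/2$, where $c_i>0$. Demand is $D(p)=\gamma(\hat p-p)$, with $\gamma,\hat p>0$. Producer $i$ chooses $S_i$ in the set $\mathrm{Lip}_K$ of non-decreasing $K$-Lipschitz functions on $[0,\hat p]$ that vanish at $0$. The clearing price $p$ solves $\sum_iS_i(p)=D(p)$, and producer $i$ sells $q_i=S_i(p)$. Writing $P_i(t)=\min\{y:S_i(y)\ge t\}$ for its bid on unit $t$, its utility is

$$u_i=pq_i-\int_0^pS_i(y)\,dy-C_i(q_i)=\int_0^{q_i}\big(P_i(t)-c_it\big)\,dt .$$

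The set $\mathrm{Lip}_K$ is compact in the uniform norm, and the utilities are continuous.

We use two elementary facts. First, $S_i(y)\ge[q_i-K(p-y)]_+$ for $y\le p$. Therefore

$$u_i\le pq_i-\tfrac12k_iq_i^2,\qquad k_i:=c_i+1/K,\tag{1}$$

with equality exactly when $S_i$ equals this ramp on $[0,p]$ (VCF, Lemma 1). Second, if producer $i$ alone changes strategy and the outcome becomes $(p',q_i')$, then

$$p'\ge p\quad\Longrightarrow\quad q_i-q_i'\ge\gamma(p'-p).\tag{2}$$

Increasing $S_i$ pointwise weakly lowers $p$ and weakly raises $q_i$.

Put

$$w_i=1/c_i,\qquad \bar w=\max_iw_i,\qquad W=\sum_iw_i,\qquad T=\gamma+W .$$

The competitive supply of producer $i$ at price $y$ is $w_iy$, and the competitive price is $p_0=\gamma\hat p/T$. For any outcome, define the *excess price*, the *withheld quantity* and the *shortfall* by

$$m=p-p_0,\qquad r_i=w_ip-q_i,\qquad z_i=w_ip_0-q_i=r_i-w_im .$$

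Market clearing gives

$$\sum_ir_i=Tm,\qquad\sum_iz_i=\gamma m.\tag{3}$$

Total surplus is $\hat pQ-Q^2/(2\gamma)-\sum_iC_i(q_i)$, where $Q=\sum_iq_i$. Its maximum $\hat pWp_0/2$ is attained at the competitive outcome. Expanding around that outcome shows that the surplus lost is

$$L=\frac\gamma2m^2+\frac12\sum_ic_iz_i^2=\frac12\sum_ic_ir_i^2-\frac T2m^2.\tag{4}$$

The *relative loss* of a possibly random outcome is $\Lambda=2\,\mathbb EL/(\hat pWp_0)$. We write $\|X\|=(\mathbb EX^2)^{1/2}$.

**Proposition 1** (VCF, Corollary 2 and Theorem 3). *Let*

$$\kappa=\frac1K+\frac1{(n-1)K+\gamma},\qquad d_i=\frac1{c_i+\kappa},\qquad p^*=\frac{\gamma\hat p}{\gamma+\sum_jd_j},\qquad q_i^*=d_ip^*.$$

*The ramps $S_i^*(y)=[q_i^*+K(y-p^*)]_+$ form a Nash equilibrium. Every pure Nash equilibrium agrees with them on $[0,p^*]$.*

Moreover, every best response to $S_{-i}^*$ equals $S_i^*$ on $[0,p^*]$. Indeed, the inverse residual demand is concave and decreasing. Along it, the right side of (1) is strictly concave in $q_i$ and stationary at $q_i^*$.

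### 2.2 Cost-covering equilibria

A strategy is *undominated* if no other element of $\mathrm{Lip}_K$ weakly dominates it.

**Definition 1.** A strategy $S_i$ is *cost-covering* if $S_i(y)\le w_iy$ whenever $S_i(y)\le D(y)$. A *cost-covering equilibrium* is a pure or mixed Nash equilibrium in which all strategies are almost surely cost-covering. Deviations range over all of $\mathrm{Lip}_K$.

**Proposition 2.** *Fix $K>0$.*

*(i) Every undominated strategy is cost-covering.*

*(ii) Let $\theta_1,\theta_2,\dots$ be positive random variables, each unbounded above, that converge to $1$ in probability. The game with demand $\theta_lD$, realized after bidding, has a mixed equilibrium. Every weak limit point of such equilibria as $l\to\infty$ is a cost-covering equilibrium of the original game.*

*(iii) A cost-covering equilibrium exists.*

*Proof.* Let $S_i^\circ(y)=\min\{S_i(y),w_iy\}$. This belongs to $\mathrm{Lip}_K$; note that it equals $S_i$ if $K\le w_i$. Its bids are $\max\{P_i(t),c_it\}$. Switching to it weakly raises the price and leaves sales between $\min\{q_i,w_ip\}$ and $q_i$. Each lost unit $t$ therefore satisfies $c_it>p\ge P_i(t)$. Hence, for any demand $\theta D$,

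$$u_i(S_i^\circ,S_{-i})=\int_0^{q_i}[P_i(t)-c_it]_+\,dt\ \ge\ u_i(S).$$

The inequality is strict if $S_i(y)>w_iy$ for some $y\le p$. Taking $S_{-i}=0$ proves (i).

For (ii), a game with compact metric strategy spaces and continuous utilities has a mixed equilibrium (Glicksberg, 1952). If $S_i\ne S_i^\circ$, then $S_i(y)>w_iy$ for some $y<\hat p$. The price exceeds $y$ whenever $\theta_lD(y)>nK\hat p$, which has positive probability. So $S_i$ is strictly dominated in the perturbed game.

The equilibria of the perturbed games, and their limit points, are thus supported on the closed sets $\{S_i=S_i^\circ\}$. Utilities are bounded uniformly in $\theta$ and jointly continuous in $(S,\theta)$, so the perturbed expected utilities converge uniformly to $u_i$. Limit points are therefore equilibria. They exist by compactness, which proves (iii). ∎

Prices with $S_i(y)>D(y)$ never clear the market, so a cost-covering $S_i$ is interchangeable with $S_i^\circ$. In a cost-covering equilibrium we may and do assume that $S_i(y)\le w_iy$ for all $y$. In particular, $r_i\ge0$ and $m\ge0$.

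## 3 A price floor for every slope bound

Let $s=\bar w/T$ and $m_0=p_0s^2/2$. Neither depends on $K$.

**Theorem 1.** *For every $K>0$, every cost-covering equilibrium satisfies*

$$\|p\|\ge\frac{p_0}{\sqrt{1-s^2}},\qquad\|m\|\ge m_0,\qquad\Lambda\ge\Big(\frac{\gamma s^2}{2W}\Big)^2 .$$

*Proof.* Fix $i$ and put

$$B=T-w_i,\qquad t=\frac{Tp_0}{2+k_iB},\qquad\pi=\frac{Tp_0-t}B .$$

Then $t/K<\pi\le\hat p$, so producer $i$ can bid $\min\{t,[t+K(y-\pi)]_+\}$. Against cost-covering rivals, the resulting price satisfies $t\ge q_i\ge Tp_0-Bp$. Thus $p\ge\pi$, and the producer sells exactly $t$. Its equilibrium utility therefore obeys

$$\mathbb Eu_i\ge\pi t-\frac{k_it^2}2=\frac{T^2p_0^2}{2k_iB(B+2/k_i)}\ge\frac{p_0^2}{2k_i}\cdot\frac{T^2}{T^2-w_i^2},\tag{5}$$

where we used $1/k_i\le w_i$. By (1), $u_i\le p^2/(2k_i)$. Choosing $i$ with $w_i=\bar w$ gives the first bound. The second follows from $\|m\|\ge\|p\|-p_0$.

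Finally, (3) and the Cauchy–Schwarz inequality give $\sum_ic_iz_i^2\ge\gamma^2m^2/W$. Hence $L\ge\gamma Tm^2/(2W)$, and dividing by the maximal surplus $TWp_0^2/(2\gamma)$ gives the third bound. ∎

**Example 1.** In Example 6 of VCF, $D(p)=10-p$, $c=(1/2,2,3)$ and $K=100$. There $p_0\approx2.61$ and $p^*\approx2.65$. All three ramps start selling below marginal cost less than $0.002$ above $p^*$. By Theorem 1, every cost-covering equilibrium has $\|p\|\ge60/\sqrt{385}\approx3.06$, for every $K$.

**Remark 1.** Remark 3 of VCF states that equilibrium bids can be modified freely above $p^*$. Example 1 shows that this fails, since the ramps truncated at marginal cost are not an equilibrium. Proposition 1 is unaffected: in any pure equilibrium, continuing the ramps at full slope only makes upward deviations less attractive.

## 4 The critical slope

Fix $A\ge1$. A market is *$A$-regular* if $c_1,\dots,c_n$, $\gamma/n$ and $\hat p$ all lie in $[1/A,A]$. From now on, markets are $A$-regular. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $A$. Define

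$$K_c=\frac{2T\sum_iw_i^2}{\bar w^2}.\tag{6}$$

With identical costs $c$, this is $2n(\gamma+n/c)$. In general,

$$p_0\asymp1,\qquad\gamma\asymp W\asymp T\asymp n,\qquad m_0\asymp n^{-2},\qquad K_c\asymp n^2,\qquad\Lambda\asymp\mathbb EL/n .$$

In the ramp equilibrium, $r_i^*=\kappa w_id_ip^*$ and $1/K\le\kappa\le2/K$. For $K\ge2A$, equations (3) and (4) show that this equilibrium has

$$r_i^*\asymp K^{-1},\qquad m\asymp K^{-1},\qquad\Lambda\asymp K^{-2}.\tag{7}$$

### 4.1 Undominated equilibria below the critical slope

We first construct undominated strategies that offer nearly as much as cost covering allows. For $K\ge2A$ and $0<\eta\le1/4$, let $F_i\in\mathrm{Lip}_K$ equal $S_i^*$ on $[0,p^*]$ and satisfy

$$F_i(p^*+h)=q_i^*+\min\{Kh,\ (1-\eta)(r_i^*+w_ih)\},\qquad h\ge0 .$$

Under $F_i$, each unit beyond $q_i^*$ is bid at least $\eta c_ir_i^*$ above its marginal cost.

**Lemma 1.** *There is an undominated strategy $G_i$ that equals $S_i^*$ on $[0,p^*]$ and satisfies $G_i(y)\ge F_i(y)$ whenever $G_i(y)\le D(y)$.*

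*Proof.* The strategies that do at least as well as $F_i$ against every rival profile form a non-empty compact set. Let $G_i$ maximize $\sum_l2^{-l}u_i(\cdot,S_{-i}^l)$ on this set, where $(S^l_{-i})_{l\ge1}$ is a dense sequence of rival profiles. By continuity, $G_i$ is undominated. Like $F_i$, it is a best response to $S^*_{-i}$, so it equals $S_i^*$ on $[0,p^*]$.

Let $g=[F_i-G_i]_+$ and let $J$ be the interval $\{y\ge p^*:G_i(y)\le D(y)\}$. Take $y\in J$ with $g(y)>0$, and put $t=G_i(y)$. Then $0\le D(y)-t\le\sum_{j\ne i}q_j^*$. For a suitable $\lambda\in[0,1]$, rivals who bid $\lambda\min\{S_j^*,q_j^*\}$ therefore supply exactly $D(y)-t$ in total at every price above $p^*$.

Against these rivals, $G_i$ sells $t$ at price $y$. The strategy $F_i$ clears at some $y'\in[p^*,y)$ and sells $t'=t+\gamma(y-y')$. By the Lipschitz bound,

$$g(y)\le K(y-y')+t'-t=(1+K/\gamma)(t'-t).$$

The payment for the first $t$ units of a strategy $S_i$ is $\int[t-S_i]_+$. On these units, $G_i$ thus earns at most $\int_{p^*}^yg$ more than $F_i$. On the remaining units, $F_i$ earns at least $\eta c_ir_i^*(t'-t)$. Since $G_i$ does at least as well as $F_i$,

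$$g(y)\le\frac{1+K/\gamma}{\eta c_ir_i^*}\int_{p^*}^yg,\qquad y\in J .$$

Grönwall's inequality gives $g=0$ on $J$. ∎

**Theorem 2.** *For every $A\ge1$ and $\varepsilon\in(0,1)$, there is $n_0$ such that the following hold in every $A$-regular market with $n\ge n_0$ and $2A\le K\le(1-\varepsilon)K_c$.*

*(i) There is a pure Nash equilibrium in undominated strategies. It has the ramp outcome, and hence $\Lambda\asymp K^{-2}$.*

*(ii) Every cost-covering equilibrium has $\Lambda\gtrsim K^{-2}$.*

*Proof.* (i) Take $\eta=\varepsilon/4$ and the profile $G$ from Lemma 1. It clears at $p^*$. Suppose that producer $i$ deviates and sells $q_i^*-\ell$ at the price $p=p^*+h$. Each rival has $G_j(p)\le D(p)$, so

$$F_j(p)\le G_j(p)\le S_j^*(p).$$

Put $h_1=(1-\eta)\min_jr_j^*/K$ and $h_2=2\max_jr_j^*/K$.

If $h\le h_1$, these three values coincide. The deviation then has the same outcome against $S^*_{-i}$, so it is not profitable.

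If $h>h_1$, then

$$\ell\ge\gamma h+\sum_{j\ne i}\big(F_j(p)-q_j^*\big)>0 .$$

By (1) and $p^*\ge k_iq_i^*$, the gain from deviating is at most

$$hq_i^*-\tfrac12c_i\ell^2.\tag{8}$$

For $h_1<h\le h_2$, (7) gives $hq_i^*\lesssim K^{-2}$ and $\ell\ge(n-1)Kh_1\gtrsim n/K$. So (8) is negative for large $n$.

For $h>h_2$, we have $Kh\ge r_j^*+w_jh$ for all $j$, because $K\ge2\bar w$. Hence

$$\ell^2\ge(1-\eta)^2\Big((T-w_i)h+\sum_{j\ne i}r_j^*\Big)^2\ge4(1-\eta)^2(T-\bar w)\,h\sum_{j\ne i}r_j^* .$$

Since $d_j=w_j/(1+\kappa w_j)$, we also have

$$r_j^*\ge\frac{w_j^2p^*}{K(1+\kappa\bar w)},\qquad w_iq_i^*\le\frac{\bar w^2p^*}{1+\kappa\bar w}.$$

Combining these bounds gives

$$\frac{c_i\ell^2}{2hq_i^*}\ge(1-\eta)^2\,\frac{2(T-\bar w)\big(\sum_jw_j^2-\bar w^2\big)}{K\bar w^2}=(1-\eta)^2\big(1-O(1/n)\big)\frac{K_c}K .$$

This exceeds $1$ for large $n$, because $(1-\eta)^2\ge1-\varepsilon/2$. So (8) is again negative, and $G$ is an equilibrium.

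(ii) Let producer $i$ replace each realized $S_i$ by $y\mapsto S_i([y-h]_+)$, with $h>0$. Its sales fall by at most $Kh$. Each unit still sold is paid $h$ more, and each lost unit had margin at most $c_i(r_i+Kh)$. The gain is therefore at least

$$h(q_i-Kh)-Kh\,c_i(r_i+Kh).$$

The expected gain is non-positive, so letting $h\to0$ gives $\mathbb Eq_i\le Kc_i\mathbb Er_i$. Since $q_i+r_i\ge w_ip_0$, we obtain $\mathbb Er_i\gtrsim1/K$. By (3), $\mathbb Em\gtrsim1/K$, and (4) completes the proof. ∎

### 4.2 Mixed equilibria above the critical slope

In this subsection we fix $K\ge K_c$ and a cost-covering equilibrium. Put

$$X=n^2\|m\|,\qquad Y=n\sqrt{\mathbb EL},$$

so that $\Lambda\asymp Y^2n^{-3}$. Theorem 1 gives $X\gtrsim1$ and $Y>0$. We need three estimates. The first says that a small loss forces the price to be nearly deterministic.

**Lemma 2.** *We have $\sqrt{\operatorname{Var}p}\lesssim Ym_0$ and $T^{-1}\mathbb E\max_ir_i\lesssim Ym_0$.*

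*Proof.* Let $(p^{(i)},q_i^{(i)})$ be the outcome after $S_i$ is redrawn independently. For any square-integrable function $p$ of independent variables, the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that

$$\operatorname{Var}p\le\tfrac12\sum_i\mathbb E\big(p-p^{(i)}\big)^2 .$$

By (2), $\gamma|p-p^{(i)}|\le|q_i-q_i^{(i)}|$. Hence $\operatorname{Var}p\le2\gamma^{-2}\sum_i\mathbb Ez_i^2\lesssim n^{-2}\mathbb EL$, which is the first claim. The second follows from

$$\max_ir_i^2\le2\sum_i(z_i^2+w_i^2m^2)\lesssim L.\qquad∎$$

The next lemma is the central step. Each producer considers inserting a small block into its offer. The block displaces the same units whoever inserts it, so the producers' losses from displacing their own units can be bounded jointly.

**Lemma 3.** *For every $b>0$,*

$$b\,\Pr(m>b)\le\frac{K_c}K\cdot\frac{\mathbb Ep}{p_0}\,m_0+\frac1T\,\mathbb E\max_ir_i.\tag{9}$$

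*Proof.* Put $\beta=p_0+b$. We may assume $\beta<\hat p$. Note that $K\ge K_c>\bar w$. For $0<\delta<(K-\bar w)\beta$, let producer $i$ replace each realized $S_i$ by

$$\tilde S_i(y)=\begin{cases}\min\{Ky,\ S_i(y+\delta/K)\},&y\le\beta-\delta/K,\\ S_i(\beta)+\delta-K(\beta-y),&\beta-\delta/K\le y\le\beta,\\ S_i(y)+\delta,&y\ge\beta.\end{cases}$$

The pieces match because $S_i(\beta)\le\bar w\beta$. Thus $\tilde S_i\in\mathrm{Lip}_K$ and $S_i\le\tilde S_i\le S_i+\delta$, so sales rise by an amount between $0$ and $\delta$. With $P_i(t)=\infty$ for units not offered, the new bids satisfy

$$\tilde P_i(t)\ge\min\{P_i(t),\beta\}-\delta/K\ \text{ for all }t,\qquad\tilde P_i(t+\delta)=P_i(t)\ \text{ for }t>S_i(\beta).$$

We bound the gain $\Delta_i$ in terms of the original outcome. The error terms below may depend on the market and on $K$, but they are uniform over strategy profiles.

*Case $p\le\beta$.* Each unit previously sold loses at most $\delta/K$. Each additional unit is paid at least $p-\delta/K$, and its marginal cost is at most $c_i(q_i+\delta)\le p+c_i\delta$. Hence

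$$\Delta_i\ge-\delta q_i/K-O(\delta^2).$$

*Case $p>\beta+\delta/\gamma$.* Let $p_\delta\in[p-\delta/\gamma,p]$ solve $\sum_jS_j(p_\delta)+\delta=D(p_\delta)$. Since $p_\delta>\beta$, this is the new clearing price, whichever producer deviates. The displaced quantities $e_j=q_j-S_j(p_\delta)$ are non-negative and satisfy $\sum_je_j\le\delta$.

Producer $i$ sells $\delta$ new units, each paid at least $\beta-\delta/K$. It loses $e_i$ units, each paid at most $p$, and it loses at most $\delta/K$ on each remaining unit. Its cost rises by $c_iq_i(\delta-e_i)+O(\delta^2)$. Since $p-c_iq_i=c_ir_i$,

$$\Delta_i\ge\delta(\beta-c_iq_i-q_i/K)-c_ir_ie_i-O(\delta^2).$$

*Case $\beta<p\le\beta+\delta/\gamma$.* Here $\Delta_i\ge-O(\delta)$, and the probability of this case tends to $0$ with $\delta$.

In equilibrium, $\sum_iw_i\mathbb E\Delta_i\le0$. We use $\sum_ir_ie_i\le\delta\max_ir_i$, divide by $\delta$, and let $\delta\to0$. This yields

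$$\mathbb E\big[\mathbf 1_{\{p>\beta\}}\big(W\beta-D(p)\big)\big]\le\frac1K\sum_iw_i\mathbb Eq_i+\mathbb E\max_ir_i .$$

On $\{p>\beta\}$ we have $W\beta-D(p)\ge W\beta-D(\beta)=Tb$. Finally, $q_i\le w_ip$, and (6) gives $\sum_iw_i^2=K_cTm_0/p_0$. Dividing by $T$ proves (9). ∎

The third estimate bounds the loss in terms of the price. It is proved in the appendix.

**Lemma 4.** *We have $Y^2\lesssim X^{7/4}$.*

**Theorem 3.** *In every $A$-regular market with $n\ge2$ and $K\ge K_c$, every cost-covering equilibrium satisfies*

$$\|m\|\asymp n^{-2},\qquad\Big(1-\frac{K_c}K\Big)^3n^{-3}\ \lesssim\ \Lambda\ \lesssim\ n^{-3}.$$

*Proof.* We start with the upper bounds. If $\mathbb Em\le4\sqrt{\operatorname{Var}p}$, then $\mathbb Em\lesssim Ym_0$ by Lemma 2. Otherwise, Chebyshev's inequality gives $\Pr(m>\mathbb Em/2)\ge3/4$. Lemmas 2 and 3, with $b=\mathbb Em/2$, then give $\mathbb Em\lesssim(1+Y)m_0$.

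In both cases, $\|m\|\le\mathbb Em+\sqrt{\operatorname{Var}p}$ and Lemma 4 imply

$$X\lesssim1+Y\lesssim1+X^{7/8}.$$

Hence $X\lesssim1$ and $Y\lesssim1$. Together with $X\gtrsim1$, this proves everything except the lower bound on $\Lambda$.

For that bound, we may assume that $Y$ is smaller than a suitable constant depending on $A$, since otherwise it is immediate. Theorem 1 and Lemma 2 give

$$\mathbb Em\ge\|m\|-\sqrt{\operatorname{Var}p}\ge(1-O(Y))\,m_0 .$$

Take $b=(1-Y^{2/3})m_0$. Then $\mathbb Em-b\ge Y^{2/3}m_0/2$, so Chebyshev's inequality gives $\Pr(m\le b)\lesssim Y^{2/3}$. Also, (4) gives $\mathbb Ep/p_0\le1+O(Y)$. Dividing (9) by $m_0$ and using Lemma 2, we obtain

$$1-O(Y^{2/3})\le K_c/K+O(Y),$$

with constants depending only on $A$. Thus $Y^2\gtrsim(1-K_c/K)^3$. ∎

### 4.3 Comparative statics

**Corollary 1.** *Fix $A\ge1$ and $\varepsilon\in(0,1)$. In $A$-regular markets with $n$ large enough, the following hold, with constants depending only on $A$ and $\varepsilon$.*

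*(i) The infimum of $\Lambda$ over all $K>0$ and all cost-covering equilibria is of order $n^{-4}$. This order is attained at $K=(1-\varepsilon)K_c$ by a pure equilibrium in undominated strategies.*

*(ii) For $K\ge(1+\varepsilon)K_c$, every cost-covering equilibrium has $\Lambda$ of order $n^{-3}$, and none is pure. In particular, there is no pure equilibrium in undominated strategies.*

*Proof.* Part (i) follows from Theorems 1 and 2 and Proposition 2(i). The rate in (ii) follows from Theorem 3. A pure equilibrium would have $\Lambda\lesssim K^{-2}\lesssim n^{-4}$ by Proposition 1 and (7), which contradicts this rate for large $n$. ∎

VCF compare their game with the linear supply function equilibrium $S_i(y)=\sigma_iy$ of the uniform-price auction. Its slopes are positive and satisfy (Baldick, Grant and Kahn, 2004)

$$\sigma_i=(1-c_i\sigma_i)\Big(\gamma+\sum_{j\ne i}\sigma_j\Big).$$

In a regular market this gives $\sigma_i\asymp1$ and $r_i=w_i\sigma_ip/(\gamma+\sum_{j\ne i}\sigma_j)\asymp1/n$. Equations (3) and (4) then yield the first row of the following table of orders.

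| Auction and equilibrium | Root mean square of $p-p_0$ | Relative loss |
|---|---|---|
| Uniform price, linear equilibrium | $n^{-1}$ | $n^{-2}$ |
| Pay-as-bid, $K\ge(1+\varepsilon)K_c$, every cost-covering equilibrium | $n^{-2}$ | $n^{-3}$ |
| Pay-as-bid, $K=(1-\varepsilon)K_c$, undominated pure equilibrium | $n^{-2}$ | $n^{-4}$ |

**Remark 2.** The excess price has the same order in the last two rows, so by (4) the jump in the loss comes from the allocation of production. Below the critical slope, a total withheld quantity of order $1/n$ is spread over all producers. Above it, Theorem 3 and the bounds (11) and (13) below show that, with probability bounded away from zero, a single producer has a shortfall of order $1/n$.

## 5 Conclusion

With affine demand and quadratic costs, the competitive limit of the Lipschitz pay-as-bid game depends on below-cost offers. Without them, the slope bound becomes a design variable. In large regular markets, a bound just under $K_c$ sustains an undominated equilibrium whose loss is smaller, by a factor of order $n$, than that of every cost-covering equilibrium with $K\ge(1+\varepsilon)K_c$.

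Two questions remain open below the critical slope. We have not excluded additional, less efficient mixed equilibria. We also have not shown that vanishing demand uncertainty selects the pure equilibrium, since Proposition 2 gives only a necessary condition for such limits.

## Appendix A. Proof of Lemma 4

Put $M=\|m\|$, so that $1/K\lesssim n^{-2}\lesssim M\lesssim1$. Let $Z=\max_iz_i$, which is non-negative by (3). Let $\Sigma_i$ be the compact support of producer $i$'s equilibrium strategy. By continuity, every element of $\Sigma_i$ is a best response.

Draw $S$ from the equilibrium. For a fixed $F\in\Sigma_i$, primes denote the outcome of $(F,S_{-i})$.

**Step 1: a bound for each strategy in the support.** We claim that

$$\mathbb E(z_i')^2\lesssim M,\qquad\mathbb Em'\lesssim M.\tag{10}$$

By (1),

$$u_i'\le m'q_i'+\tfrac12w_ip_0^2-\tfrac12c_i(z_i')^2 ,$$

where $m'\ge0$ and $q_i'\le w_i\hat p$. By (5), $\mathbb Eu_i'\ge p_0^2/(2k_i)\ge w_ip_0^2/2-O(1/K)$. Hence $\|z_i'\|^2\lesssim\mathbb Em'+M$.

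If $m'>m$, then (2) and $z_i\ge-w_im$ give $\gamma(m'-m)\le|z_i'|+w_im$. So in all cases $m'\lesssim m+|z_i'|/n$. It follows that $\|z_i'\|^2\lesssim M+\|z_i'\|/n$, and both claims follow from $n^{-2}\lesssim M$. Averaging over $F$ also gives $\mathbb Ez_i^2\lesssim M$.

**Step 2: an almost sure bound on the largest shortfall.** Suppose that $F\in\Sigma_i$ has shortfall $\zeta>0$ against some cost-covering rivals. In that outcome $\zeta\le r_i\le Tm$, so

$$F(p_0+\zeta/T)\le w_ip_0-\zeta .$$

In the profile $(F,S_{-i})$, therefore, either $m'\ge\zeta/T$ or $z_i'\ge\zeta$. In both cases $\zeta\le Tm'+|z_i'|$. Taking expectations and using (10) gives $\zeta\lesssim nM+\sqrt M\lesssim nM$. Thus

$$Z\lesssim nM\quad\text{almost surely}.\tag{11}$$

**Step 3: a tail bound on the largest shortfall.** We show that

$$\Pr(Z\ge3a)\lesssim M/a^2,\qquad a>0.\tag{12}$$

Consider the triples $(i,F,y)$ with $F\in\Sigma_i$ and $F(y)\le w_ip_0-a$. If there are none, then $Z<a$ almost surely. Otherwise, by compactness, fix a triple $(i,F,\bar y)$ whose price $\bar y$ is maximal.

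Suppose that $z_j\ge3a$ for some $j\ne i$, and that $w_im\le a$. We claim that $z_i'\ge a$. By maximality, $p\le\bar y$.

- If $p'\le\bar y$, the claim follows from $F(p')\le F(\bar y)$.
- If $p'>\bar y$, maximality gives $z_j'<a$. Producer $j$ then sells at least $2a$ more than before, no other rival sells less, and demand is lower. Hence $z_i'\ge z_i+2a\ge2a-w_im\ge a$.

Consequently,

$$\Pr(Z\ge3a)\le\Pr(z_i\ge3a)+\Pr(w_im>a)+\Pr(z_i'\ge a).$$

Step 1, Markov's inequality for second moments and $M^2\lesssim M$ now give (12).

**Step 4: the loss.** Integrating the minimum of $1$ and the bound (12) gives $\mathbb EZ\lesssim\sqrt M$. With (11), this yields $\|Z\|^2\lesssim nM^{3/2}$. By (3), (4) and $r_i\ge0$,

$$L\lesssim\Big(\max_ir_i\Big)\sum_ir_i\lesssim n(Z+m)\,m .$$

The Cauchy–Schwarz inequality and $M\lesssim1$ then give

$$\mathbb EL\lesssim n\|Z\|M+nM^2\lesssim n^{3/2}M^{7/4}.\tag{13}$$

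Multiplying by $n^2$ gives $Y^2\lesssim X^{7/4}$. ∎
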